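# A Fourth-Root Barrier for Shape-Constrained Quantile Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Kono (2025) estimates quantile regression coefficients by polynomials with $J_n$ terms, subject to non-crossing and further convex restrictions. The estimator is consistent on compact subsets of $(0,1)$ however fast $J_n$ grows. We determine how fast $J_n$ may grow if consistency is to hold on $[0,1]$ under every such restriction.

We work in a correctly specified linear model with bounded covariates, conditional densities bounded above and below on their supports, and sieve bias of order at most $n^{-1/2}$. The uniform error is then $O_p(J_n/\sqrt n+J_n^4/n)$, so $J_n=o(n^{1/4})$ suffices. This condition is also necessary under a single correct and binding inequality on a conditional mean, even when the true coefficient is linear in the quantile index.

In that example, at $J_n\asymp n^{1/4}$, the range of the fitted distribution has an explicit random limit governed by a Bessel zero. For larger degrees the range diverges with limiting probability at least one half, and the restriction has no first-order effect on the interior quantiles.

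## 1 Introduction

Shape restrictions make an estimated quantile process coherent, and they supply information that should improve it. Kono (2025) provides a general way to impose them. The coefficient function $\beta$ is approximated by a polynomial with $J_n$ terms, which is fitted by a linear program under non-crossing and an arbitrary conic restriction.

Kono's Theorem 4.1 gives uniform consistency on compact subsets of $(0,1)$ with no upper limit on $J_n$, because monotonicity regularizes the fit. Kono conjectures that a very large degree nevertheless slows convergence, and leaves the limit distribution under a growing degree open.

We show that this automatic regularization fails at the ends of the unit interval, and we locate the failure exactly. Throughout, the linear model is correct, covariates are bounded, conditional densities are bounded above and below on their supports, and the sieve approximates $\beta$ at the root-$n$ scale.

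Our first result bounds the uniform error on $[0,1]$ by $O_p(J_n/\sqrt n+J_n^4/n)$ for every restriction that such an approximation satisfies. The term $J_n^4/n$ cannot be improved. Whenever $J_n\asymp n^\alpha$ with $\alpha\ge1/4$, it is attained under one correct linear inequality, with uniformly distributed data.

Our main result describes the transition at $J_n\asymp n^{1/4}$ for a binding inequality on a weighted average of $\beta$ whose weight can be exploited at an endpoint. A sign restriction on an average treatment effect is an example. Below the threshold, the estimator behaves like a projection of the estimator of Koenker and Bassett (1978) (KB) onto the restriction. Above it, the estimator behaves like the KB estimator itself, and meets the restriction through a narrow spike at an extreme quantile. At the threshold it does some of each, and we find the limit law of both parts.

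Finally, the same mechanism neutralizes second-order stochastic dominance, and other restrictions on tail averages that a monotone spike can meet. If $J_n/\sqrt n\to\infty$, this happens even when the restriction is false.

Our lower bounds use restrictions on integrals of $\beta$. These belong to Kono's class but are not among Kono's worked examples, which are pointwise in the quantile index. For those examples our upper bound applies, but we do not prove that it is sharp.

We close with related work. The integrated check loss, which we show to be Kono's objective, is due to Frumento and Bottai (2016), who use a fixed basis. Bondell et al. (2010) impose non-crossing on a grid, and Parker (2019) studies the constrained quantile regression process away from the endpoints. Kono's footnote 6 observes that the compactness argument used there cannot exclude growth near the boundary.

That a small mass far in the tail can move a mean goes back to Bahadur and Savage (1956). Brehmer and Strokorb (2019) show that scoring rules are insensitive to tail properties. Endpoint inconsistency is familiar from monotone density estimation (Woodroofe and Sun (1993)), and Peng (2026) gives sup-norm lower bounds for polynomial least squares. To our knowledge, none of these works contains the threshold or the limit laws below. Our extremal problem for polynomials is a weighted form of a problem of Chebyshev (Szegő (1975), Section 7.72), to which we add a stability estimate.

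### 1.1 Motivating Example

Let $Y_i\sim U[0,1]$ with no covariates, so that $\beta(u)=u$. Impose monotonicity and the correct restriction $\int_0^1b(u)du\ge1/2$. If $J_n/n^{1/4}$ has a positive finite limit, Theorem 3.2 gives

$$\hat\beta_n(1)-\hat\beta_n(0)=\max\Big\{1,\ \frac{2J_n^2}{j^2}\Big(\frac12-\bar Y_n\Big)\Big\}+o_p(1),$$

where $j\approx3.8317$ is the first positive zero of the Bessel function of order one. The true range is one.

The intuition is as follows. When $\bar Y_n<1/2$, the fit must gain an area $a\asymp n^{-1/2}$. Shifting the whole curve costs about $a^2/2$. Raising it near $u=1$ costs only $1-u$ per unit of area, and the cheapest monotone polynomial spike costs about $aj^2/(2J_n^2)$. The two costs are comparable when $J_n\asymp n^{1/4}$, at which point the spike has height of order one.

## 2 Setup

### 2.1 The Model

**Assumption LM.** The observations are i.i.d. copies of $(Y,X)$, where $Y=X'\beta(U)$ and $U\mid X\sim U[0,1]$. The support $\mathcal X\subset\mathbb R^p$ of $X$ is compact, the first component of $X$ is one, and $\mathbb E[XX']$ is nonsingular. Moreover, $\beta\in(C^1[0,1])^p$ and $x'D_u\beta(u)>0$ on $[0,1]\times\mathcal X$.

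**Assumption AP.** $J_n\to\infty$, and there are polynomials $\beta_n$ of degree less than $J_n$ such that $\|\beta_n-\beta\|_\infty=o(n^{-1/2})$ and $\|D_u\beta_n-D_u\beta\|_\infty\to0$.

If $\beta$ is a polynomial, Assumption AP holds for every $J_n\to\infty$. By simultaneous Jackson approximation (DeVore and Lorentz (1993), Chapter 8), it also holds if $\beta$ is $C^2$ and $\liminf J_n/n^{1/4}>0$.

Let $\bar x:=\mathbb E[X]$, and let $\mathcal C:=\{v\mid x'v\ge0\text{ for all }x\in\mathcal X\}$. A polynomial $b$ is non-crossing if $D_ub(u)\in\mathcal C$ on $[0,1]$. Define

$$H(u):=\mathbb E\Big[\frac{XX'}{X'D_u\beta(u)}\Big],\qquad G_n(u):=H(u)^{-1}\frac1{\sqrt n}\sum_{i=1}^nX_i(u-\mathbf 1\{U_i<u\}).$$

The process $G_n$ is the leading term of the normalized KB estimator (Angrist et al. (2006)).

### 2.2 The Estimator

Let $\mathcal R$ be the closed convex set defined by a conic restriction. Call $b$ *feasible* if it is a non-crossing polynomial of degree less than $J_n$ that lies in $\mathcal R$. Let $\sigma_b$ be the antiderivative of $b$ with mean zero. Kono's program (10), which builds on Carlier et al. (2016), minimizes

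$$\frac1n\sum_{i=1}^n\max_{u\in[0,1]}\{uY_i-X_i'\sigma_b(u)\}$$

over feasible $b$. We write $\hat\beta_n$ for any solution.

**Lemma 2.1.** *Let $\rho_u(y):=y_+-(1-u)y$ be the check function. Then $\hat\beta_n$ minimizes $n^{-1}\sum_i\int_0^1\rho_u(Y_i-X_i'b(u))du$ over feasible $b$.*

This identity explains why Kono finds the same asymptotic variance as Frumento and Bottai (2016).

## 3 Asymptotic Properties

### 3.1 Uniform Consistency

**Theorem 3.1.** *Suppose that Assumption LM holds and that there are feasible $\beta_n$ with $\|\beta_n-\beta\|_\infty=O(n^{-1/2})$. Then*

$$\|\hat\beta_n-\beta\|_\infty=O_p\Big(\frac{J_n}{\sqrt n}+\frac{J_n^4}{n}\Big).$$

*If the restriction also includes $x'D_ub(u)\le B$ on $[0,1]\times\mathcal X$ for a constant $B$, then $\|\hat\beta_n-\beta\|_\infty=O_p(n^{-1/3})$, however fast $J_n$ grows.*

### 3.2 The Phase Transition

For a continuous $w:[0,1]\to\mathbb R^p$, consider the restriction

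$$\ell(b):=\int_0^1w(u)'b(u)du\ \ge\ \ell(\beta).\tag{1}$$

The extent to which it can be met at an endpoint is measured by

$$\gamma:=\max_{v\in\mathcal C,\ \bar x'v=1}\max\{w(1)'v,\,-w(0)'v\}.$$

Since $\mathbb E[Y\mid X=x]=x'\int_0^1\beta$, restrictions on conditional means have constant $w$. For these $\gamma>0$, because $\mathcal C$ has nonempty interior. For the average effect of a binary treatment received with probability $\pi$, we get $\gamma=1/\min\{\pi,1-\pi\}$.

When $\gamma>0$, adding a multiple of a fixed spike (Appendix B.1) to $(u,0,\dots,0)'$ gives a polynomial $b$ with $x'D_ub\ge1$ and $\ell(b)>\max\{0,\ell(\beta)\}$. This verifies Kono's conditions IF, CP and BB for large $n$.

Let $\kappa:=\int_0^1w'H^{-1}w$ and $N_n:=\ell(G_n)$. The variable $N_n$ has a centered, nondegenerate normal limit when $w\ne0$. Let $I_n:=[n^{-2/5},1-n^{-2/5}]$, and define the excess range

$$R_n:=\bar x'\{\hat\beta_n(1)-\hat\beta_n(0)\}-\bar x'\{\beta(1)-\beta(0)\}.$$

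**Theorem 3.2.** *Suppose that Assumptions LM and AP hold, that $\mathcal R$ is given by (1) with $\gamma>0$, and that $J_n/n^{1/4}\to\theta\in[0,\infty]$. Put*

$$\tau:=\frac{j^2}{2\gamma\theta^2}\in[0,\infty],\qquad\mu_n:=\min\{\tau,\ (N_n)_-/\kappa\}.$$

*Then*

$$\int_{I_n}\big\|\sqrt n(\hat\beta_n-\beta)-G_n-\mu_nH^{-1}w\big\|\,du=o_p(1).\tag{2}$$

*Moreover:*

*(i) If $\theta=0$, then $\|\hat\beta_n-\beta\|_\infty=o_p(1)$.*

*(ii) If $0<\theta<\infty$, then $R_n=\gamma^{-2}\{(N_n)_-/\tau-\kappa\}_++o_p(1)$.*

*(iii) If $\theta=\infty$, then $P(N_n<0,\ R_n\le B)\to0$ for every $B$.*

Passing to subsequences, we see that the estimator in Theorem 3.2 is uniformly consistent on $[0,1]$ if and only if $J_n=o(n^{1/4})$.

In (2), $(N_n)_-/\kappa$ is the Lagrange multiplier of the usual projection onto (1). The sieve caps this multiplier at $\tau$, the price of meeting the restriction by a spike. When $\theta=\infty$, the cap is zero. For $\theta>0$, the theorem covers every $C^2$ coefficient, polynomial or not.

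The next result shows that the term $J_n^4/n$ remains sharp beyond the threshold.

**Proposition 3.3.** *Let $X=1$, $Y\sim U[0,1]$ and $J_n\asymp n^\alpha$ with $\alpha>1/4$. Impose (1) with $w(u)=(1-u)^a$, where $a:=1-1/(4\alpha)$. Then for every $B$,*

$$\liminf_{n\to\infty}P\big(\|\hat\beta_n-\beta\|_\infty>BJ_n^4/n\big)>0.$$

### 3.3 Restrictions on Tail Averages

Let $\mathcal I\subset\mathbb R^p\times[0,1)$ be bounded, and let $r:\mathcal I\to\mathbb R$ be bounded. Consider the restriction

$$\frac1{1-u}\int_u^1a'b(t)dt\ge r(a,u)\quad\text{for }(a,u)\in\mathcal I.\tag{3}$$

Let $\Delta\ge0$ be the supremum of the amounts by which $\beta$ violates (3), so that $\Delta=0$ if the restriction is correct.

**Theorem 3.4.** *Suppose that Assumptions LM and AP hold, that $\mathcal R$ is given by (3), and that some $v\in\mathcal C$ has $a'v\ge1$ for all $(a,u)\in\mathcal I$. If $J_n^2/(\sqrt n+n\Delta)\to\infty$, then*

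$$\int_{I_n}\|\sqrt n(\hat\beta_n-\beta)-G_n\|\,du=o_p(1).$$

*The same holds for averages over $[0,1-u]$ if instead $a'v\le-1$.*

**Example 1 (Stochastic dominance).** Let $X=(1,Z)'$ with $Z$ binary. Second-order dominance of the treated outcome requires all lower-tail averages of the slope to be nonnegative. The theorem applies with $v=(1,-1)'$.

**Example 2 (Structural convexity).** Let $Y=g(Z,\varepsilon)$, with $\varepsilon$ independent of the scalar $Z$ and $g$ convex in $z$. Kono's Lemma 3.2 shows that conditional quantiles need not inherit the convexity. Upper-tail averages do inherit it, since expected shortfall is convex and monotone (Rockafellar and Uryasev (2000)). With $X=f(Z)=(1,Z,Z^2,\dots)'$, this is (3) with $a=D_z^2f(z)$ and $r=0$. The theorem applies with $x'v=z^2/2$.

## 4 Concluding Remarks

Over Kono's class of restrictions, $J_n=o(n^{1/4})$ is the exact growth condition for consistency on the closed unit interval in our model. Beyond it, an estimate can satisfy a restriction exactly while its interior quantiles ignore that restriction to first order. A valid upper bound on the slope restores uniform consistency at every degree large enough to approximate $\beta$. The exact threshold under non-crossing alone, or under the bidding restriction of the auction model, remains open.

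## A Notation

The positive constants $c,C$ may change from line to line. Inequalities between random quantities are asserted with probability tending to one. We write $\mathbb P_n$ for the empirical mean, $\bar X_n:=\mathbb P_nX$, $y_\pm:=\max\{\pm y,0\}$, and $\|g\|_H^2:=\int_0^1g'Hg$. Further, let

$$\delta:=n^{-2/5},\qquad\omega(u):=u(1-u),\qquad\varphi_u(r):=\min\{r^2,\omega(u)r\},$$

$$\hat e:=\hat\beta_n-\beta,\qquad\hat g:=\sqrt n\,\hat e,\qquad T_n:=\int_{[0,1]\setminus I_n}\omega\|\hat e\|,$$

$$m_n(u,e):=\mathbb P_n[\rho_u(Y-X'\beta(u)-X'e)-\rho_u(Y-X'\beta(u))].$$

By Lemma 2.1, $\hat\beta_n$ minimizes $L_n(b):=\int_0^1m_n(u,b(u)-\beta(u))du$ over feasible $b$.

We use three standard facts. First, $\bar x'v=\mathbb E|X'v|\ge c\|v\|$ for $v\in\mathcal C$. Second, Markov's inequality gives $\|D\pi\|_\infty\le2d^2\|\pi\|_\infty$ for polynomials $\pi$ of degree $d$ on $[0,1]$. Third, if $\|f\|\ge E$ on a subinterval of length $r$, then

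$$\int_0^1\varphi_u(\|f(u)\|)du\ge c\min\{E^2r,Er^2\},\tag{4}$$

because $\omega\ge r/8$ on the middle half of the subinterval.

## B Polynomial Spikes and Loss Bounds

### B.1 An Extremal Problem

Let $\mathcal S_d$ be the set of polynomials of degree at most $d$ that are nonnegative on $[0,1]$. Define

$$M_k(s):=\int_0^1t^ks(t)dt,\qquad\lambda_d:=\min_{s\in\mathcal S_d\setminus\{0\}}\frac{M_2(s)}{2M_1(s)},\qquad\Gamma(s):=\tfrac12M_2(s)-\lambda_dM_1(s).$$

**Lemma B.1.** *We have $d^2\lambda_d\to j^2/2$. For large $d$, some minimizer $s_*$ satisfies $\lambda_dM_0(s_*)=(1-\lambda_d)M_1(s_*)$, and every $s\in\mathcal S_d$ satisfies*

$$|\lambda_dM_0(s)-M_1(s)|\le C\{M_1(s)\Gamma(s)/\lambda_d\}^{1/2}+\lambda_dM_1(s).$$

*Proof.* For a weight $W=t^\alpha(1-t)^\nu$, let $t_1<\dots<t_{r+1}$ be the zeros of its orthogonal polynomial $P$ of degree $r+1$. Gauss quadrature at these nodes has positive weights and is exact up to degree $2r+1$. Hence, for $\deg\pi\le r$,

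$$\int tW\pi^2\ge t_1\int W\pi^2,\quad\text{with }t_2\text{ in place of }t_1\text{ if }\pi(t_1)=0.\tag{5}$$

If $r=d/2+O(1)$, then $d^2t_i\to j_{\alpha,i}^2$, where $j_{\alpha,i}$ is the $i$-th positive zero of the Bessel function of order $\alpha$ (Szegő (1975), Section 8.1).

Write $d=2r+\nu$ with $\nu\in\{0,1\}$. By Lukács' theorem (Szegő (1975), Theorem 1.21.1), every $s\in\mathcal S_d$ has the form

$$s=(1-t)^\nu\sigma^2+t(1-t)^{1-\nu}\varrho^2,\qquad\deg\sigma\le r,\quad\deg\varrho\le r+\nu-1.$$

Applying (5) to the two terms, with $\alpha=0$ and $\alpha=1$, gives $M_0(s)\le Cd^2M_1(s)$.

From now on, $P$ and $t_i$ refer to the weight $t(1-t)^\nu$. Put $\sigma_*:=P/(t-t_1)$ and $s_*:=(1-t)^\nu\sigma_*^2$. Quadrature gives $M_2(s_*)=t_1M_1(s_*)$. Write $\sigma=a\sigma_*+\sigma_\perp$ with $\sigma_\perp(t_1)=0$, and let

$$s_\perp:=(1-t)^\nu\sigma_\perp^2+t(1-t)^{1-\nu}\varrho^2.$$

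Since $\sigma_*\sigma_\perp$ vanishes at every node, $M_k(s)=a^2M_k(s_*)+M_k(s_\perp)$ for $k=1,2$. Both $j_{1,2}$ and $j_{2,1}$ exceed $j_{1,1}=j$. Therefore (5), with $\alpha=1$ and $\alpha=2$, gives $M_2(s_\perp)\ge(1+c)t_1M_1(s_\perp)$ for large $d$. It follows that $\lambda_d=t_1/2$ and

$$\Gamma(s)=\Gamma(s_\perp)\ge c\lambda_dM_1(s_\perp).\tag{6}$$

Next, $P$ is orthogonal to $(1-t)D\sigma_*$, so $\int t(t-t_1)(1-t)^{\nu+1}D(\sigma_*^2)=0$. Integration by parts and $\int t(t-t_1)s_*=0$ yield $\int(2t-t_1)(1-t)s_*=0$. This is $t_1M_0(s_*)=(2-t_1)M_1(s_*)$, the stated identity.

Finally, the Cauchy–Schwarz inequality and $M_0\le CM_1/\lambda_d$ give

$$\lambda_d|M_0(s)-a^2M_0(s_*)|\le C\{M_1(s)M_1(s_\perp)\}^{1/2}.$$

Combining this with the identity, (6) and $M_1(s_\perp)\le M_1(s)$ completes the proof. □

Take $d=J_n-2$, write $\lambda:=\lambda_d$, and let $h_n(u):=\int_{1-u}^1s_*(t)dt/M_1(s_*)$. This is a nondecreasing polynomial of degree less than $J_n$, and

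$$0\le h_n\le1/\lambda,\qquad\int_0^1h_n=1,\qquad\int_0^1(1-u)h_n(u)du=\lambda.\tag{7}$$

For $v\in\mathcal C$, call $vh_n(u)$ an *upper spike* and $-vh_n(1-u)$ a *lower spike*. Adding either one preserves non-crossing. For $z\ge0$ we have $\rho_u(y-z)\le\rho_u(y)+(1-u)z$ and $\rho_u(y+z)\le\rho_u(y)+uz$. Hence

$$\text{adding a spike raises }L_n\text{ by at most }\lambda\bar X_n'v.\tag{8}$$

### B.2 Bounds on the Loss

The functions $X(\mathbf 1\{Y<X'b\}-u)$, indexed by $(u,b)$, form a bounded Donsker class (van der Vaart and Wellner (1996), Sections 2.5–2.6). Thus

$$\zeta_n:=\sup_{u,b}\|(\mathbb P_n-P)X(\mathbf 1\{Y<X'b\}-u)\|=O_p(n^{-1/2}).$$

Likewise, $G_n$ is bounded in probability and asymptotically equicontinuous.

**Lemma B.2.** *Under Assumption LM, the following hold, with (a) and (b) valid simultaneously for all $e\in\mathbb R^p$.*

*(a) For all $u$, $m_n(u,e)\le C\|e\|^2+\zeta_n\|e\|$. For $u\in I_n$, $m_n(u,e)\ge c\varphi_u(\|e\|)-C\zeta_n^2$.*

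*(b) There is $\xi_n\ge0$ with $\int_0^\delta\xi_n=o_p(1/n)$ such that, for $t\le\delta$,*

$$m_n(1-t,e)\ge\max\{t\bar X_n'e,\ ct\|e\|\}-\xi_n(t),\qquad m_n(t,e)\ge\max\{-t\bar X_n'e,\ ct\|e\|\}-\xi_n(t).$$

*(c) For each $B$,*

$$\int_0^1\sup_{\|g\|\le B}\big|nm_n(u,g/\sqrt n)-\tfrac12g'H(u)g+g'H(u)G_n(u)\big|\,du=o_p(1).$$

*Proof.* We have

$$m_n(u,e)=\int_0^1e'\,\mathbb P_nX\big(\mathbf 1\{Y<X'(\beta(u)+re)\}-u\big)\,dr.\tag{9}$$

So $m_n$ differs from its mean $m$ by at most $\zeta_n\|e\|$. The density bounds give

$$c\min\{|y|,\omega(u)\}\le|F_{Y|X}(x'\beta(u)+y\mid x)-u|\le C|y|.$$

Integrating in $y$ and $x$ yields $c\varphi_u(\|e\|)\le m(u,e)\le C\|e\|^2$. For the lower bound we use $\varphi_u(|X'e|)\ge c(X'e)^2\min\{1,\omega(u)/\|e\|\}$. On $I_n$ we have $\zeta_n=o_p(\omega)$ uniformly, so $\zeta_n\|e\|\le\frac c2\varphi_u(\|e\|)+C\zeta_n^2$. This proves (a).

For (b), let $u=1-t$ and $\xi(t):=\mathbb P_n(Y-X'\beta(u))_+$, so that $\mathbb E\xi(t)\le Ct^2$. The identity $\rho_u(y)=y_+-ty$ gives $m_n(u,e)\ge t\bar X_n'e-\xi(t)$. Also,

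$$\rho_u(y)=(t/\delta)\rho_{1-\delta}(y)+(1-t/\delta)y_+.$$

With $a:=\beta(u)-\beta(1-\delta)=O(\delta)$, this gives

$$m_n(u,e)\ge(t/\delta)\{m_n(1-\delta,e+a)-m_n(1-\delta,a)\}-\xi(t).$$

By (a) and $\varphi_u(r)\ge\omega r-\omega^2$, the term in braces is at least $c\delta\|e\|-C\delta^2$. The error $\xi(t)+C\delta^2$ integrates to $O_p(\delta^3)=o_p(1/n)$. The lower end is symmetric.

For (c), apply asymptotic equicontinuity in (9). It shows that $n(m_n-m)(u,g/\sqrt n)=-g'H(u)G_n(u)+o_p(1)$, uniformly in $u$ and $\|g\|\le B$. For each $u\in(0,1)$, $nm(u,g/\sqrt n)\to\frac12g'H(u)g$ uniformly in $\|g\|\le B$, and these functions are bounded by $CB^2$. Dominated convergence finishes the proof. □

In the next two lemmas, $w\ne0$ is continuous, $0\le\mu_n=O_p(1)$, and $g_n:=G_n+\mu_nH^{-1}w$. Define

$$S_n:=\int_{I_n}\min\{\|\hat g-g_n\|^2,\ \sqrt n\,\omega\|\hat g-g_n\|\}.$$

Since $\sqrt n\,\omega\ge n^{1/10}/2$ on $I_n$,

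$$\int_{I_n}\|\hat g-g_n\|\le S_n^{1/2}+2n^{-1/10}S_n.\tag{10}$$

**Lemma B.3.** *Under Assumption LM,*

$$\int_{I_n}\{nm_n(u,\hat e(u))-\mu_nw'\hat g\}\,du\ge-\tfrac12\|g_n\|_H^2+cS_n-o_p(1).$$

*In particular, for $\mu_n=0$,*

$$nL_n(\hat\beta_n)\ge-\tfrac12\|G_n\|_H^2+c(S_n+nT_n)-o_p(1).\tag{11}$$

*Proof.* Work on the event where $\sqrt n\zeta_n$, $\mu_n$ and $\|g_n\|_\infty$ are at most $B\ge1$. Let $B'$ be a large multiple of $B$.

Where $\|\hat g(u)\|\le B'$, Lemma B.2(c) shows that the integrand equals

$$\tfrac12(\hat g-g_n)'H(\hat g-g_n)-\tfrac12g_n'Hg_n,$$

up to an error whose absolute integral is $o_p(1)$.

Where $\|\hat g(u)\|>B'$, Lemma B.2(a) bounds the integrand below by

$$c\min\{\|\hat g\|^2,\sqrt n\,\omega\|\hat g\|\}-CB^2-CB\|\hat g\|.$$

For large $n$ the minimum is at least $B'\|\hat g\|$, so half of the first term absorbs the other two. At such $u$ we also have $\|\hat g-g_n\|\le2\|\hat g\|$.

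The resulting constant $c$ does not depend on $B$, which proves the first claim. Adding Lemma B.2(b) gives (11). □

**Lemma B.4.** *Under Assumptions LM and AP, there are non-crossing polynomials $b_n$ of degree less than $J_n$ such that $\|\sqrt n(b_n-\beta)-g_n\|_\infty=o_p(1)$, $\sqrt n\,\ell(b_n-\beta)=\ell(g_n)$, and*

$$nL_n(b_n)=-\tfrac12\|g_n\|_H^2+\mu_n\ell(g_n)+o_p(1).$$

*Proof.* Let $\tilde g_n$ be the Bernstein polynomial of $g_n$ of degree $k:=\min\{J_n-1,\lfloor n^{1/4}\rfloor\}$. Asymptotic equicontinuity gives $\|\tilde g_n-g_n\|_\infty=o_p(1)$. Also, $\|D_u\tilde g_n\|_\infty\le2k\|g_n\|_\infty=o_p(\sqrt n)$.

Fix a polynomial $\pi_0$ with $\ell(\pi_0)=1$. Set $b_n:=\beta_n+n^{-1/2}(\tilde g_n+a_n\pi_0)$, where $a_n=o_p(1)$ is chosen to give the required value of $\ell$. Then $D_ub_n\to D_u\beta$ uniformly in probability, so $b_n$ is non-crossing. The expansion follows from Lemma B.2(c) and $HG_n=Hg_n-\mu_nw$. □

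## C Proofs

### C.1 Proof of Lemma 2.1

The mean-zero condition gives $\sigma_b(0)=-\int_0^1(1-u)b(u)du$. Since $x'b$ is nondecreasing,

$$\max_u\{uy-x'\sigma_b(u)\}=\int_0^1(y-x'b(u))_+du-x'\sigma_b(0)=\int_0^1\rho_u(y-x'b(u))du+\frac y2.\qquad\square$$

### C.2 Proof of Theorem 3.1

Lemma B.2(a) gives $L_n(\hat\beta_n)\le L_n(\beta_n)\le O_p(1/n)$. The lower bounds in Lemma B.2(a) and (b) then yield

$$\int_0^1\varphi_u(\|\hat e(u)\|)du+T_n=O_p(1/n).\tag{12}$$

Since $\varphi_u(r+r')\le4\varphi_u(r)+4r'^2$, the integral remains $O_p(1/n)$ when $\hat e$ is replaced by the polynomial $\hat\beta_n-\beta_n$. Let $E$ be the supremum norm of this polynomial. By Markov's inequality, its norm is at least $E/2$ on an interval of length $1/(4J_n^2)$. Hence (4) gives

$$\min\{E^2J_n^{-2},\ EJ_n^{-4}\}=O_p(1/n),$$

which proves the first claim.

Under the slope bound, $\hat e$ is Lipschitz with a fixed constant. Now let $E:=\|\hat e\|_\infty$. Then (4) applies with length $\min\{1,cE\}$ and gives $\min\{E^3,E\}=O_p(1/n)$. □

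We record one more consequence of (4) and (12). With $\epsilon:=n^{-1/3}$, there are points

$$u_-\in[\epsilon,2\epsilon],\quad u_+\in[1-2\epsilon,1-\epsilon]\quad\text{such that}\quad\|\hat e(u_\pm)\|=O_p(\epsilon).\tag{13}$$

### C.3 Proof of Theorem 3.2

Adding a multiple of $\pi_0$ of size $o(n^{-1/2})$ to $\beta_n$ makes it feasible. So Theorem 3.1, (12) and (13) apply, and (i) follows.

**Step 1: the optimal value.** Put $\eta_n:=\{(N_n)_--\tau\kappa\}_+$. Then $\ell(g_n)+\eta_n=N_n+\mu_n\kappa+\eta_n=(N_n)_+$. Hence

$$\mu_n(N_n+\mu_n\kappa+\eta_n)=0,\qquad\text{and}\qquad(\tau-\mu_n)\eta_n=0\ \text{ if }\tau<\infty.\tag{14}$$

Choose $v$ and the endpoint that attain $\gamma$. By (7), $h_n(u)du$ converges weakly to a point mass at one, so $\ell$ of the corresponding spike tends to $\gamma$. Add to $b_n$ the multiple of this spike that raises $\ell$ by $\eta_n/\sqrt n$. The result is feasible.

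If $\tau<\infty$, then $\sqrt n\lambda\to\gamma\tau$. By (8), the addition raises $nL_n$ by at most $\tau\eta_n+o_p(1)=\mu_n\eta_n+o_p(1)$. If $\tau=\infty$, then $\eta_n=0$ and nothing is added. Lemma B.4 and (14) now give

$$nL_n(\hat\beta_n)\le-\tfrac12\|g_n\|_H^2+o_p(1).$$

Let $W_\pm$ be the integral of $w'\hat g$ over the upper or lower layer of $[0,1]\setminus I_n$. Let $\Lambda_\pm$ be the corresponding integral of $nm_n(u,\hat e(u))$. Comparing the last display with Lemma B.3 yields

$$cS_n+\sum_\pm(\Lambda_\pm-\mu_nW_\pm)+\mu_n\ell(\hat g)\le o_p(1),\tag{15}$$

where $\ell(\hat g)\ge0$ by feasibility. Once $S_n=o_p(1)$ is shown, (10) gives (2), and therefore

$$\ell(\hat g)=N_n+\mu_n\kappa+W_++W_-+o_p(1).\tag{16}$$

**Step 2: the cases $\theta=0$ and $\theta=\infty$.** Split each layer at distance $r$ from its endpoint and optimize over $r$. This gives

$$|W_\pm|\le C\sqrt n\,\inf_{r>0}\{r\|\hat e\|_\infty+T_n/r\}\le C\{\|\hat e\|_\infty\,nT_n\}^{1/2}.\tag{17}$$

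By Lemma B.2(b), $\Lambda_++\Lambda_-\ge cnT_n-o_p(1)$.

If $\theta=0$, then (i), (12) and (17) give $W_\pm=o_p(1)$. So (15) gives $S_n=o_p(1)$.

If $\theta=\infty$, then $\mu_n=0$, and (15) gives $S_n+nT_n=o_p(1)$. By (16) and (17),

$$(N_n)_-\le o_p(1)\,\|\hat e\|_\infty^{1/2}+o_p(1).$$

Non-crossing implies $\|\hat\beta_n(u)-\hat\beta_n(u_+)\|\le C\bar x'\{\hat\beta_n(1)-\hat\beta_n(0)\}$ for all $u$. By (13), $\|\hat e\|_\infty$ is therefore $O_p(1)$ on the event $\{R_n\le B\}$. Thus $(N_n)_-=o_p(1)$ on this event. Since the limit law of $N_n$ is continuous, (iii) follows.

**Step 3: the layers when $0<\theta<\infty$.** We treat the upper layer, the lower one being symmetric. Let

$$s(t):=\bar x'D_u\hat\beta_n(1-t)\in\mathcal S_{J_n-2},\qquad M_k^+:=\int_0^\delta t^ks(t)dt.$$

For $t\le\delta$, (13) gives

$$\hat e(1-t)=V(t)+V_0+O_p(\epsilon)$$

uniformly. Here $V(t):=\hat\beta_n(1-t)-\hat\beta_n(1-\delta)$ and $V_0:=\hat\beta_n(1-\delta)-\hat\beta_n(u_+)$ both lie in $\mathcal C$. By Fubini's theorem,

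$$\int_0^\delta\bar x'V(t)dt=M_1^+,\qquad\int_0^\delta t\,\bar x'V(t)dt=\tfrac12M_2^+.$$

Since $T_n=O_p(1/n)$ and $\delta^2\epsilon=o(1/n)$, we obtain $M_2^+=O_p(1/n)$ and $\|V_0\|=O_p(n^{-1/5})$. In particular, $\hat e(1-\delta)=o_p(1)$.

Now use Lemma B.2(b) with $\bar X_n'V_0\ge0$ and $\bar X_n\to\bar x$. Use also the continuity of $w$ and $\sqrt n\,\delta n^{-1/5}\to0$. These give

$$\Lambda_+\ge\tfrac n2M_2^+-o_p(1),\qquad W_+\le(\gamma+o(1))\sqrt nM_1^++o_p(1).\tag{18}$$

To apply Lemma B.1, we localize $s$ by a polynomial cutoff. With $r:=\lceil n^{9/40}\rceil$, define

$$\chi(\sin^2\vartheta):=\Big(\frac{\sin r\vartheta}{r\sin\vartheta}\Big)^{80}.$$

Then $\chi$ is a polynomial of degree $k=40(r-1)=o(J_n)$, with $0\le\chi\le1$ and $\chi(0)=1$. For $t\ge\delta$ we have $\chi(t)\le(r^2\delta)^{-40}\le n^{-2}$. Markov's inequality gives $1-\chi(t)\le2k^2t$.

Let $\tilde s:=\chi s\in\mathcal S_d$ with $d:=J_n-2+k$, so that $\sqrt n\lambda_d\to\gamma\tau$. By Theorem 3.1, $\int_0^1s=O_p(1)$. Consequently,

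$$M_2(\tilde s)\le M_2^++O_p(n^{-2}),\qquad|M_i(\tilde s)-M_i^+|\le2k^2M_{i+1}^++O_p(n^{-2})\quad(i=0,1).$$

We have $k^2=o(\sqrt n)$ and $M_1(\tilde s)\le M_2(\tilde s)/(2\lambda_d)=O_p(n^{-1/2})$. It follows that

$$M_1^+=M_1(\tilde s)+o_p(n^{-1/2}),\qquad M_0^+=M_0(\tilde s)+o_p(1).\tag{19}$$

Write $\Gamma_+:=\Gamma(\tilde s)\ge0$ and $A_+:=\gamma\sqrt nM_1^+=O_p(1)$. Then (18) and (19) give $A_+-W_+\ge-o_p(1)$ and

$$\Lambda_+-\mu_nW_+\ge n\Gamma_++(\tau-\mu_n)A_++\mu_n(A_+-W_+)-o_p(1).$$

**Step 4: conclusion when $0<\theta<\infty$.** Insert the last inequality and its lower counterpart into (15). Every resulting term is bounded below by $-o_p(1)$, so each is $o_p(1)$. In particular, $S_n=o_p(1)$, which proves (2), and $\Gamma_\pm=o_p(1/n)$.

With $A:=A_++A_-$, (16) gives

$$\mu_n(N_n+\mu_n\kappa+A)=o_p(1),\qquad(\tau-\mu_n)A=o_p(1).$$

Subtracting the two identities in (14) and adding the results yields $\tau(A-\eta_n)=o_p(1)$.

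Finally, Lemma B.1, (19) and $\Gamma_\pm=o_p(1/n)$ give $\lambda_dM_0^\pm=M_1^\pm+o_p(n^{-1/2})$. Since $\hat e(\delta)$ and $\hat e(1-\delta)$ are $o_p(1)$,

$$R_n=M_0^++M_0^-+o_p(1)=\frac{A}{\gamma^2\tau}+o_p(1)=\frac{\eta_n}{\gamma^2\tau}+o_p(1).$$

This is (ii). □

### C.4 Proof of Proposition 3.3

By (7), at least half of the mass of $h_n$ lies where $1-u\ge\lambda/2$. Hence $\ell(h_n)\ge c\lambda^a$. The choice of $a$ gives $\lambda^{1-a}\asymp J_n^{-2(1-a)}\asymp n^{-1/2}$.

Take $\mu_n=0$ in Lemma B.4, and add the upper spike that raises $\ell$ by $(N_n)_-/\sqrt n$. The result is feasible, and by (8) the addition raises $nL_n$ by at most $C(N_n)_-$. Thus (11) gives

$$S_n+nT_n\le C(N_n)_-+o_p(1).$$

On $\{N_n<0\}$, feasibility and (10) imply

$$W_++W_-\ge(N_n)_--C(N_n)_-^{1/2}-o_p(1).$$

By monotonicity and (13), $W_-\le O_p(\sqrt n\,\delta\epsilon)=o_p(1)$. Splitting the upper layer at $r=KJ_n^{-2}$ gives

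$$W_+\le\sqrt n\{r^{1+a}\|\hat e\|_\infty+2r^{a-1}T_n\}\le CK^{1+a}nJ_n^{-4}\|\hat e\|_\infty+CK^{a-1}nT_n.$$

Fix $K$ so large that the last term is at most $(N_n)_-/2+o_p(1)$. Then

$$CnJ_n^{-4}\|\hat e\|_\infty\ge\tfrac12(N_n)_--C(N_n)_-^{1/2}-o_p(1).$$

The claim follows because $N_n$ has a nondegenerate normal limit. □

### C.5 Proof of Theorem 3.4

Take $b_n$ from Lemma B.4, with $\mu_n=0$ and any nonzero continuous $w$. Let

$$a_n:=\Delta+\|b_n-\beta\|_\infty\sup_{(a,u)\in\mathcal I}\|a\|=\Delta+O_p(n^{-1/2}).$$

Since $h_n$ is nondecreasing, each of its upper-tail averages is at least $\int_0^1h_n=1$. Hence $b_n+a_nvh_n$ is feasible. By (8),

$$nL_n(\hat\beta_n)\le-\tfrac12\|G_n\|_H^2+O_p\{J_n^{-2}(n\Delta+\sqrt n)\}+o_p(1).$$

Now (11) gives $S_n=o_p(1)$, and (10) gives the claim. For lower-tail averages, use the lower spike. □

## References

Angrist, J., V. Chernozhukov, and I. Fernández-Val (2006). "Quantile regression under misspecification, with an application to the US wage structure". *Econometrica* 74, 539–563.

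Bahadur, R. R. and L. J. Savage (1956). "The nonexistence of certain statistical procedures in nonparametric problems". *Annals of Mathematical Statistics* 27, 1115–1122.

Bondell, H. D., B. J. Reich, and H. Wang (2010). "Noncrossing quantile regression curve estimation". *Biometrika* 97, 825–838.

Brehmer, J. and K. Strokorb (2019). "Why scoring functions cannot assess tail properties". arXiv:1905.04233.

Carlier, G., V. Chernozhukov, and A. Galichon (2016). "Vector quantile regression: an optimal transport approach". *Annals of Statistics* 44, 1165–1192.

DeVore, R. A. and G. G. Lorentz (1993). *Constructive Approximation*. Springer.

Frumento, P. and M. Bottai (2016). "Parametric modeling of quantile regression coefficient functions". *Biometrics* 72, 74–84.

Koenker, R. and G. Bassett (1978). "Regression quantiles". *Econometrica* 46, 33–50.

Kono, H. (2025). "Non-crossing quantile regression with shape constraints". Working paper, MIT, October 23.

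Parker, T. (2019). "Asymptotic inference for the constrained quantile regression process". *Journal of Econometrics* 213, 174–189.

Peng, J. (2026). "Sup-norm convergence rates of nonparametric least squares estimators via local perturbations". arXiv:2612.09358.

Rockafellar, R. T. and S. Uryasev (2000). "Optimization of conditional value-at-risk". *Journal of Risk* 2, 21–41.

Szegő, G. (1975). *Orthogonal Polynomials*. 4th ed. American Mathematical Society.

van der Vaart, A. W. and J. A. Wellner (1996). *Weak Convergence and Empirical Processes*. Springer.

Woodroofe, M. and J. Sun (1993). "A penalized maximum likelihood estimate of $f(0+)$ when $f$ is non-increasing". *Statistica Sinica* 3, 501–515.
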